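# SHARP INEQUALITIES FOR SELECTING PIECEWISE LINEAR TRANSFORMATIONS IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Keywords: Density estimation, transformed kernel estimate, minimum distance estimate, lower bounds, asymptotic optimality.

ABSTRACT. Consider the transformed kernel estimate on the real line, with the window kernel and a continuous increasing transformation made of at most $r$ linear pieces. Devroye, Lugosi and Udina select the transformation so that the expected $L_1$ error is at most about three times the best in the class, plus a term of order $r\sqrt{\log n/n}$. For every $\delta>0$, we obtain the factor $3+\delta$ with an additive term $C(\delta)\sqrt{r/n}$. No estimate can improve the order of this term when $r\le n$ and $r/n^{1/5}\to\infty$. It follows that the best transformation can be matched to within a constant factor for *all densities* if and only if $r=O(n^{1/5})$. We also show that if $r=o(n^{2/5})$, even the best transformation is asymptotically no better than the ordinary kernel estimate, for every twice continuously differentiable density that is positive exactly on an interval and has an integrable second derivative and a finite variance. No choice of $r$ therefore gives both a universal guarantee and an asymptotic gain on such densities.

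## 1. Introduction.

Let $X_1,\dots,X_n$ be independent random variables with an unknown density $f$ on $\mathbb R$, and let $K=I_{[-1/2,1/2]}$ be the window kernel. The transformed kernel estimate is

$$f_{n,T}(x)=\frac1n\sum_{i=1}^nK(T(x)-T(X_i))\,T'(x)$$

(Devroye and Györfi, 1985; Wand, Marron and Ruppert, 1991; Ruppert and Cline, 1994). We take $T$ from the class $\mathcal T_r$ of continuous, strictly increasing, piecewise linear maps of $\mathbb R$ with at most $r$ pieces. Knots and slopes are arbitrary, and continuity ensures that $\int f_{n,T}=1$. Define

$$J_{n,r}(f)=\inf_{T\in\mathcal T_r}\mathbf E\int|f_{n,T}-f|.$$

For $r=1$, this is the error of the ordinary kernel estimate with the best bandwidth.

Building on Yatracos (1985) and Devroye and Lugosi (1996, 1997), Devroye, Lugosi and Udina (1998) hold out $m$ observations and select $T$ by a minimum distance rule. Their Theorem 1 and Lemma 10 bound the expected error by

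$$3J_{n,r}(f)\left(1+O\big(\sqrt{m/n}\big)\right)+O\left(r\sqrt{\frac{\log n}{m}}\right).$$

Since $J_{n,r}(f)$ is at least a constant times $n^{-2/5}$, this gives the asymptotic factor 3 for $r=o(n^{1/10}/\sqrt{\log n})$. We know of no better published bound for this class; see also Devroye and Lugosi (2001). For variable kernel estimates with $r$ cells, the same paper observes that its guarantee breaks down when $r$ grows too fast. Devroye and Lugosi (2000) proved that an unrestricted location-dependent bandwidth cannot be tuned. Neither work locates the number of pieces at which tuning becomes impossible.

We locate it for $\mathcal T_r$. The right additive term is $\sqrt{r/n}$ (Theorems 1 and 2), so the critical number of pieces is $n^{1/5}$, with no logarithmic correction. We then ask how many pieces are needed before the transformation helps on a smooth density such as the normal. The answer is of order $n^{2/5}$ (Theorem 3), far beyond what can be tuned.

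The term $\sqrt{r/n}$ is familiar from estimation by piecewise polynomials with $r$ pieces (Chan, Diakonikolas, Servedio and Sun, 2014; Acharya, Diakonikolas, Li and Schmidt, 2017; Baraud, Halconruy and Maillard, 2022). Those results use the fact that two candidates cross only $O(r)$ times. Two kernel estimates can cross a number of times of order $n$, so a further argument is needed here.

Throughout, $\|\cdot\|$ is the $L_1$ norm and $K_h(x)=K(x/h)/h$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2. Bias and variation.

By a change of variables, $\|f_{n,T}-f\|$ equals the $L_1$ error of the kernel estimate with bandwidth one for the density of $T(X_1)$. The following lemma describes what a small error says about that density. Part (i) is a strong converse inequality in the sense of Ditzian and Ivanov (1993), and the rate in part (iii) goes back to Devroye and Penrod (1984). We include a proof because we need non-asymptotic versions.

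LEMMA 1. *Let $g_n(y)=n^{-1}\sum_{i=1}^nK(y-Y_i)$, where the $Y_i$ are independent with density $g$. Set $J=\mathbf E\|g_n-g\|$, $p=K*g$ and $\theta(x)=\min(x,\sqrt{x/n})$.*

*(i) We have $g=s+u$, where $s$ is a density with an absolutely continuous derivative, $\|s''\|\le24J$, and $\|u\|\le5J$.*

*(ii) We have $\int\theta(p)\le CJ$ and $\sum_U\theta(\int_Ug)\le CJ$, where $U$ runs through the intervals $[j/2,(j+1)/2)$, $j\in\mathbb Z$.*

*(iii) We have $CJ\ge\min\{1,(n\sup p)^{-1/2}\}$ and $J\ge cn^{-2/5}$.*

PROOF. By Jensen's inequality, $\|p-g\|\le J$. The symmetric density $L(y)=12(1/2-|y|)_+^2$ has variance $1/40$, and $L''=24(K-\delta_0)$, where $\delta_0$ is the unit mass at zero. Put $s=L*g$ and $u=g-s$. Then $s''=24(p-g)$.

By Taylor's formula, $\|\zeta-L*\zeta\|$ is at most $1/80$ times the total variation of $\zeta'$. Apply this to $\zeta=s$ and to $\zeta=K*K$ to obtain

$$\|L*u\|\le\frac{3J}{10},\qquad\|K*K-L*K*K\|\le\frac1{20}.$$

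Also, $\|u-K*u\|\le2J$, so $\|u-K*K*u\|\le4J$. Hence $\|u\|\le4J+3J/10+\|u\|/20$, which proves (i).

The density $s$ has Lipschitz constant at most $24J$. Thus

$$\sup p\le\sup s+5J\le\sqrt{24J}+5J\le C\sqrt J.\tag{1}$$

If $J$ is below a small absolute constant, then $p\le1/2$. A centered binomial variable with variance $v$ has fourth moment at most $v+3v^2$. By Hölder's inequality, its first absolute moment is at least $\min(v,\sqrt v)/2$. Therefore

$$\int\theta(p)\le4\,\mathbf E\|g_n-p\|\le8J.$$

For larger $J$, use $\int\theta(p)\le1$. The second bound in (ii) follows because $p\ge\int_Ug$ on $U$. Finally, $\theta(p)\ge p\min\{1,(n\sup p)^{-1/2}\}$. Integrating and using (1) gives (iii). $\square$

In particular, for all $n$, $r$ and $f$,

$$J_{n,r}(f)\ge cn^{-2/5}.\tag{2}$$

## 3. The selection method.

Away from the knots, a transformed estimate is an ordinary kernel estimate with one bandwidth per piece. Near the knots, it is close to a piecewise affine function. We run the minimum distance comparison on functions of this simpler form, which we call sketches. The data supply a short list of plausible bandwidths for each piece, and these lists remove the logarithm.

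Fix $\gamma\in(0,1/10]$ with $1/\gamma$ an integer. For $n\ge2$, put

$$m=\lceil\gamma n\rceil,\qquad N=n-m,\qquad k=2r/\gamma,\qquad\rho=1/\sqrt{rN}.$$

Let $\mu_1$ be the empirical measure of the first $N$ observations, and let $\mu_2$ be that of the last $m$. Order the first $N$ observations as $X_{(1)}<\dots<X_{(N)}$. Set $X_{(j)}=-\infty$ for $j\le0$ and $X_{(j)}=\infty$ for $j>N$.

**Blocks.** A *block* of size $b\in\{1,2,4,\dots\}$ is a set $B=\{X_{(jb+1)},\dots,X_{(jb+b)}\}$, where $j\ge0$ and $jb+b\le N$. Its *envelope* is the interval $Q_B=(X_{(jb-3b)},X_{(jb+4b)})$. Define

$$f_{B,h}(x)=\frac1N\sum_{i=1}^NK_h(x-X_i)I_{Q_B}(X_i).$$

For every interval $P$ with $\mu_1(P)>0$, there is a block such that

$$B\subset P\subset Q_B,\qquad N\mu_1(P)<4b.\tag{3}$$

Indeed, let $b$ be the largest power of two with $2b-1\le N\mu_1(P)$, and take any block of that size in $P$.

**Lists.** For $i\in\mathbb Z$, let $t_B(i)$ be the least number of dyadic intervals $[j2^i,(j+1)2^i)$ that together contain at least half of $B$. This number is nonincreasing in $i$. Call $i$ *active* for $B$ if $t_B(i-8)>t_B(i)$. For each active $i$, the bandwidths

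$$2^i(1+j\gamma),\qquad j=0,\dots,1/\gamma-1,$$

are *listed* for $B$ with *rank* $t_B(i)$. At most $8/\gamma$ bandwidths are listed with any given rank.

**Sketches.** A *sketch* is an integrable function $\varphi$ together with a partition of $\mathbb R$ into at most $k$ intervals. Each interval $I$ is declared to be of one of three types and is charged a price.

1. *Affine:* $\varphi$ is affine on $I$. The price is zero.
2. *Listed:* $I\subset Q_B$ and $\varphi=f_{B,h}$ on $I$, where $B$ has size $b$ and $h$ is listed for $B$ with rank $t$. The price is $t^{1/3}\sqrt b/N+\rho$.
3. *Free:* $I\subset Q_B$ and $\varphi=f_{B,h}$ on $I$, where $B$ has size $b$ and $h>0$ is arbitrary. The price is $\gamma b/N+\rho$.

No block may be used twice. Let $\pi(\varphi)$ be the sum of the prices. The sketches and their prices depend only on the first $N$ observations.

For sketches $\varphi$ and $\psi$, define

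$$D(\varphi,\psi)=\int\operatorname{sign}(\varphi-\psi)\,\varphi\,dx-\int\operatorname{sign}(\varphi-\psi)\,d\mu_2,$$

$$\Delta(\varphi)=\sup_\psi\{D(\varphi,\psi)-\pi(\psi)\}.$$

We select $\widehat T\in\mathcal T_r$ and a sketch $\widehat\varphi$ that minimize, to within $1/n$,

$$\Delta(\varphi)+\pi(\varphi)+\|f_{N,T}-\varphi\|.$$

This criterion is nonnegative, as one sees by taking $\psi=\varphi$. To settle measurability, all real parameters may be restricted to rational values without affecting the bounds.

Testing each candidate only in the comparisons that involve it is an idea found in Mahalanabis and Štefankovič (2008). The prices play the role of the penalties in model selection (Barron, Birgé and Massart, 1999).

THEOREM 1. *For every $\delta>0$, there are $\gamma>0$ and $C(\delta)<\infty$ such that, for all $n\ge2$, all $r\ge1$ and all densities $f$,*

$$\mathbf E\int|f_{n-m,\widehat T}-f|\le(3+\delta)J_{n,r}(f)+C(\delta)\sqrt{\frac rn}.$$

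The proof is in the Appendix. We make no claim about the optimality of the number 3 or about computation time. We turn instead to the additive term.

## 4. Lower bounds.

The next result applies to every density estimate, whether or not it is a transformed kernel estimate.

THEOREM 2. *(i) Let $4\le r\le n$. For every estimate $f_n$, there is a density $f$ such that*

$$J_{n,r}(f)\le Cn^{-2/5}\qquad\text{and}\qquad\mathbf E\int|f_n-f|\ge c\sqrt{\frac rn}.$$

*(ii) Suppose that $\limsup r_n/n^{1/5}=\infty$. For every sequence of estimates $f_n$, there is a compactly supported density $f$, whose derivative is Hölder continuous of every order less than one, such that*

$$\limsup_{n\to\infty}\frac{\mathbf E\int|f_n-f|}{J_{n,r_n}(f)}=\infty.$$

The smoothness in (ii) cannot be raised to a Lipschitz derivative. For a compactly supported density of that kind, the ordinary kernel estimate has error $O(n^{-2/5})$, and (2) bounds the ratio.

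We use a hypercube argument (Assouad, 1983), with perturbations that a piecewise linear map can undo. Let $f_0$ be an infinitely differentiable density supported in $[-1,2]$ and constant on an interval $I$, and put $w=\int_If_0$. Let $H=I_{[0,1/2)}-I_{[1/2,1)}$. Take a function $\omega$ supported in $[0,1]$ with

$$|\omega|\le1,\qquad\int\omega=0,\qquad\|\omega-H\|\le\eta\le1/2.$$

Divide $I$ into $\ell\le n$ equal intervals $I_j$. Let $\omega_j$ and $H_j$ be the copies of $\omega$ and $H$ obtained by mapping $[0,1]$ affinely onto $I_j$. Define

$$f_\sigma=f_0\Big(1+a\sum_{j=1}^\ell\sigma_j\omega_j\Big),\qquad a=\frac14\sqrt{\frac\ell n},\qquad\sigma\in\{-1,1\}^\ell.$$

LEMMA 2. *Every estimate satisfies $\max_\sigma\mathbf E_\sigma\|f_n-f_\sigma\|\ge aw/4$. If $r\ge2\ell+2$, then for every $\sigma$,*

$$J_{n,r}(f_\sigma)\le\left(2+\|f_0''\|/24\right)n^{-2/5}+2a\eta.$$

PROOF. Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $j$. Then $\int_{I_j}|f_\sigma-f_{\sigma'}|\ge aw/\ell$, and

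$$\int\frac{(f_\sigma-f_{\sigma'})^2}{f_{\sigma'}}\le\frac{16a^2w}{3\ell}\le\frac1{3n}.$$

This also bounds the Kullback-Leibler divergence. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. The average of the two expected errors on $I_j$ is therefore at least $aw/(4\ell)$. Sum over $j$ and average over $\sigma$ to obtain the first claim.

For the second, let $S$ be the continuous map that equals the identity outside $I$ and has derivative $1+a\sum_j\sigma_jH_j$. It belongs to $\mathcal T_{2\ell+2}$ and maps $I$ onto itself. The density $G$ of $S(X_1)$ is supported in $[-1,2]$, and

$$\|G-f_0\|=\|f_\sigma-f_0(S)S'\|\le a\eta.$$

Take $h=n^{-1/5}$ and $T=S/h$. The integrated bias is at most $h^2\|f_0''\|/24+2a\eta$. By the Cauchy-Schwarz inequality, the integrated standard deviation is at most

$$\int\sqrt{\frac{K_h*G}{nh}}\le\frac2{\sqrt{nh}}=2n^{-2/5}.\qquad\square$$

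PROOF OF THEOREM 2. Fix an $f_0$ as above that equals $1/2$ on $[0,1]$. For (i), use $I=[0,1]$, $\omega=H$, $\eta=0$ and $\ell=\lfloor(r-2)/2\rfloor$.

For (ii), we construct infinitely differentiable densities $f^{(j)}$, starting with $f^{(0)}=f_0$. At stage $j$, apply Lemma 2 to $f^{(j-1)}$ on $I=[2^{-j},2^{1-j}]$, where it still equals $1/2$. Given $M\ge2$, take $\eta=1/M$, an infinitely differentiable $\omega$, and $\ell=\lceil M^2n^{1/5}\rceil$. For infinitely many $n$, we have $\ell\le n$ and $r_n\ge2\ell+2$. For each such $n$, some $\sigma$ satisfies

$$\frac{\mathbf E_\sigma\|f_n-f_\sigma\|}{J_{n,r_n}(f_\sigma)}\ge\frac{2^{-j-1}M/16}{3+\|(f^{(j-1)})''\|/24}.$$

Fix $M$ so that the right side exceeds $j$, and then fix $\omega$.

For $\alpha<1$, the $C^{1,\alpha}$ norm of $f_\sigma-f^{(j-1)}$ is $O(a\ell^{1+\alpha})=O(n^{-(1-\alpha)/5})$. Choose an admissible $n=n_j>n_{j-1}$ so large that this norm is at most $2^{-j}$ for $\alpha=j/(j+1)$, and set $f^{(j)}=f_\sigma$.

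For fixed $n$, the function $J_{n,r}(f)$ is positive and $L_1$-continuous in $f$. The risk of $f_n$ is lower semicontinuous in $f$, as one sees by truncating the loss. The ratio at $n_j$ thus exceeds $j$ on a closed $L_1$ ball of positive radius about $f^{(j)}$. By taking the later sample sizes large enough, we keep all later densities in this ball. The limit of the $f^{(j)}$ has the required properties. $\square$

Theorems 1 and 2, together with (2), give the following. In (ii) below, we let $\delta$ tend to zero sufficiently slowly.

COROLLARY. *(i) There is a sequence of estimates with*

$$\sup_f\limsup_{n\to\infty}\frac{\mathbf E\int|f_n-f|}{J_{n,r_n}(f)}<\infty$$

*if and only if $r_n=O(n^{1/5})$.*

*(ii) If $r_n=o(n^{1/5})$, the method of Section 3 keeps this ratio below $3+o(1)$, uniformly over all densities.*

*(iii) For $\max(4,n^{1/5})\le r\le n$,*

$$c\,\frac{\sqrt r}{n^{1/10}}\le\inf_{f_n}\sup_f\frac{\mathbf E\int|f_n-f|}{J_{n,r}(f)}\le C\,\frac{\sqrt r}{n^{1/10}}.$$

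## 5. Smooth densities: how many pieces are needed.

A knot of $T$ can remove a jump from a density, as it did in Lemma 2. If the density is smooth, a knot creates a jump. We now show that such jumps cost too much unless there are very many small ones.

Call a density $f$ *smooth* if it is twice continuously differentiable on $\mathbb R$ and $\{f>0\}$ is an interval. Call it *regular* if, in addition, $\|f''\|<\infty$ and $\int x^2f<\infty$. With $\xi$ standard normal, define

$$\Lambda(g)=\int\mathbf E\left|\frac{g''}{24}+\xi\sqrt g\right|,\qquad A(f)=\inf_{a>0}\Lambda(af(a\,\cdot)).$$

The number $A(f)$ is the classical asymptotic constant of the kernel estimate with the best bandwidth (Devroye and Györfi, 1985; Hall and Wand, 1988). By Jensen's inequality,

$$A(f)\ge c\,\|f''\|^{1/5}\left(\int\sqrt f\right)^{4/5},$$

so $A(f)$ is unbounded over regular densities. Let $A^*<\infty$ be the infimum of $\Lambda(g)$ over twice continuously differentiable densities of compact support.

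THEOREM 3. *(i) Let $r_n=o(n^{2/5})$. For every smooth density,*

$$\liminf_{n\to\infty}n^{2/5}J_{n,r_n}(f)\ge A(f),$$

*where $A(f)$ may be infinite. For every regular density, $n^{2/5}J_{n,r_n}(f)\to A(f)$ and*

$$\frac{J_{n,r_n}(f)}{J_{n,1}(f)}\to1.$$

*(ii) If $r_n/n^{2/5}\to\infty$, then $\limsup n^{2/5}J_{n,r_n}(f)\le A^*$ for every regular density.*

Part (ii) shows that the exponent in (i) is sharp. Every sequence $r_n$ that can be tuned for all densities falls under (i). For such a sequence, the transformation brings no asymptotic gain at the normal density. At the Cauchy density, where $A(f)=\infty$, it does not restore the rate $n^{-2/5}$, although a smooth transformation to normality does.

We first need the classical error expansion for densities that vary with $n$.

LEMMA 3. *Let $h=n^{-1/5}$, and let $L_n$ be the expected $L_1$ error of the kernel estimate with kernel $K_h$, based on $n$ observations from a density $G_n$. Let $G$ be a twice continuously differentiable density.*

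*(a) If $\|G_n-G\|\to0$, then $\liminf h^{-2}L_n\ge\Lambda(G)$.*

*(b) If $\|G_n-G\|=o(h^2)$, $\|G''\|<\infty$ and $\sup_n\int y^2G_n<\infty$, then $h^{-2}L_n\to\Lambda(G)$.*

PROOF. Put $p_n=K_h*G_n$, $d_n=h^{-2}(p_n-G_n)$ and $\sigma_n^2=p_n(1-hp_n)$. Then $\sigma_n\to\sqrt G$ in $L_1$ on compact sets.

A sum of i.i.d. centered variables bounded by $M$ is within $CM$, in Wasserstein distance, of the centered normal law with the same variance (Esseen, 1958). Thus $h^{-2}$ times the expected absolute error at $y$ equals

$$\mathbf E|d_n(y)+\sigma_n(y)\xi|+O(h^2),$$

uniformly in $y$.

For real $z$, set $\alpha(z)=\mathbf E\operatorname{sign}(\xi+z)$ and $\beta(z)=\mathbf E\{\xi\operatorname{sign}(\xi+z)\}$. We have $\mathbf E|d+\sigma\xi|\ge d\alpha(z)+\sigma\beta(z)$, with equality when $\sigma>0$ and $z=d/\sigma$. Take infinitely differentiable functions $z(y)$ and $\chi(y)$, with $0\le\chi\le1$ and $\chi$ compactly supported in $\{G>0\}$. Since $d_n\to G''/24$ in the sense of distributions,

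$$\liminf h^{-2}L_n\ge\int\chi\left(\frac{G''}{24}\alpha(z)+\sqrt G\,\beta(z)\right).$$

Let $z$ approach $G''/(24\sqrt G)$ uniformly on the support of $\chi$, and then let $\chi$ increase to one on $\{G>0\}$. As $G''=0$ almost everywhere on $\{G=0\}$, this proves (a).

Under (b), $d_n\to G''/24$ in $L_1$, so the contribution of $[-M,M]$ converges to the corresponding part of $\Lambda(G)$. The remaining contribution is at most $\int_{|y|>M}(|d_n|+\sqrt{p_n})$. Its upper limit tends to zero as $M\to\infty$, by the Cauchy-Schwarz inequality and the moment bound. $\square$

PROOF OF THEOREM 3. Put $h=n^{-1/5}$. In this proof, constants may depend on anything but $n$.

For (i), suppose that $T_n\in\mathcal T_{r_n}$ and that $h^{-2}\mathbf E\|f_{n,T_n}-f\|$ has a finite limit along a subsequence. Let $G_n$ be the density of $hT_n(X_1)$. Rescaling Lemma 1 gives

$$G_n=s_n+u_n,\qquad\|s_n''\|\le C,\qquad\|u_n\|\le Ch^2.$$

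The densities $s_n$ are uniformly bounded and uniformly Lipschitz. Lemma 1(iii) and the first inequality in (1) also give $\sup s_n\ge c$ for large $n$. After adding a constant to $T_n$, we may assume that $s_n(0)\ge c$.

Pass to a further subsequence along which $s_n\to s$ locally uniformly and $\int_{-\infty}^0G_n$ converges. The distribution functions $\Gamma_n$ of $G_n$ then converge locally uniformly to a function $\Gamma$ with $\Gamma'=s$. Let $Y$ be the component of $\{s>0\}$ that contains zero. On $Y$, we have $0<\Gamma<1$.

Let $F$ be the distribution function of $f$, and let $R_n$ be the inverse of $hT_n$. Since $F(R_n)=\Gamma_n$, the following limits hold locally uniformly on $Y$:

$$R_n\to R:=F^{-1}(\Gamma),\qquad v_n:=\frac{s_n}{f(R_n)}\to\frac{s}{f(R)}=R'.$$

The identity $G_n=f(R_n)R_n'$ shows that, almost everywhere on each compact subinterval of $Y$,

$$|R_n'-v_n|\le C|u_n|,\qquad|v_n'|\le C(1+R_n')\le C(1+|u_n|).\tag{4}$$

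Fix a compact interval $Y_0\subset Y$, and put $\tau=h/\sqrt{r_n}$. Outside a set of measure at most $r_n\tau$, we have $R_n'(y+\tau)=R_n'(y)$. Use the first bound in (4) off this exceptional set and the second bound on it. This yields

$$\frac1\tau\int_{Y_0}|v_n(y+\tau)-v_n(y)|\,dy\le C\left(\frac{h^2}\tau+r_n\tau+h^2\right)\le Ch\sqrt{r_n}\to0.$$

Integrating these difference quotients against test functions shows that $R'$ has distributional derivative zero. Thus $R(y)=ay+b$ and $s(y)=af(ay+b)$ on $Y$, for some $a>0$.

The function $s$ vanishes at each finite endpoint of $Y$, so $f$ vanishes at each finite endpoint of $R(Y)$. Since $\{f>0\}$ is an interval, it equals $R(Y)$. Hence $\int_Ys=1$. By Fatou's lemma, $\int s\le1$, so $s=af(a\,\cdot+b)$ everywhere. Scheffé's theorem gives $\|G_n-s\|\to0$. By Lemma 3(a), the limit of $h^{-2}\mathbf E\|f_{n,T_n}-f\|$ is at least $\Lambda(s)\ge A(f)$.

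For regular $f$, Lemma 3(b) applied to the rescalings of $f$ gives $\limsup n^{2/5}J_{n,1}(f)\le A(f)<\infty$. As $J_{n,r_n}\le J_{n,1}$, part (i) follows.

For (ii), fix a twice continuously differentiable density $g$ of compact support. Multiplying $f$ by smooth cutoffs, we obtain nonnegative functions $f_-$ and $f_+$ and points $x_-<x_+$ in $\{f>0\}$ such that:

- $f_-=f$ on $(-\infty,x_-]$, and the support of $f_-$ is bounded above;
- $f_+=f$ on $[x_+,\infty)$, and the support of $f_+$ is bounded below;
- $\int(f_\pm+\sqrt{f_\pm}+|f_\pm''|)$ is as small as we wish.

At an infinite end of $\{f>0\}$, translate a fixed cutoff outward and use the integrability of $f$, $f'$, $f''$ and $\sqrt f$. At a finite end, $f$ and $f'$ vanish. A cutoff at scale $\epsilon$ then gives a function with bounded second derivative, supported on an interval of length $O(\epsilon)$.

For large $M$, put

$$G=\kappa g+f_-(\cdot+M)+f_+(\cdot-M)+g_0.$$

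Here $g_0$ is a small nonnegative infinitely differentiable function that is positive exactly on $(x_--M,x_++M)$, and $\kappa$ makes $G$ a density. Since

$$|\Lambda(G)-\Lambda(g)|\le\|G''-g''\|/24+\|\sqrt G-\sqrt g\|,$$

we can make $\Lambda(G)$ arbitrarily close to $\Lambda(g)$.

The increasing map $S$ that carries $f$ to $G$ can be taken to be $x-M$ for $x\le x_-$ and $x+M$ for $x\ge x_+$. In between, it is twice continuously differentiable with positive derivative. Interpolate it linearly at $r_n-1$ equally spaced points of $[x_-,x_+]$, including the endpoints, to obtain $S_n\in\mathcal T_{r_n}$. The density $G_n$ of $S_n(X_1)$ has a bounded second moment, and

$$\|G_n-G\|=\|G(S)S'-G(S_n)S_n'\|=O(1/r_n)=o(h^2).$$

Apply Lemma 3(b) to $T_n=S_n/h$, and take the infimum over $g$. $\square$

## 6. Appendix: Proof of Theorem 1.

We use the notation of Section 3. Let $\mu$ be the law of $X_1$, and put $\nu=\mu_2-\mu$. Constants $C_\gamma$ depend only on $\gamma$. For a sketch $\varphi$, define

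$$W(\varphi)=\sup_\psi\left\{\left|\int\operatorname{sign}(\varphi-\psi)\,d\nu\right|-\pi(\psi)\right\}.$$

LEMMA 4. *For every $T\in\mathcal T_r$ and every sketch $\varphi$,*

$$\|f_{N,\widehat T}-f\|\le3\|f_{N,T}-f\|+4\|f_{N,T}-\varphi\|+2\pi(\varphi)+2W(\varphi)+\frac1n.$$

PROOF. We have

$$\|\widehat\varphi-\varphi\|=D(\widehat\varphi,\varphi)+D(\varphi,\widehat\varphi)\le\Delta(\widehat\varphi)+\pi(\widehat\varphi)+\Delta(\varphi)+\pi(\varphi).$$

Add $\|f_{N,\widehat T}-\widehat\varphi\|$ and use the definition of the selected pair. This gives

$$\|f_{N,\widehat T}-\varphi\|\le\|f_{N,T}-\varphi\|+2\Delta(\varphi)+2\pi(\varphi)+\frac1n.$$

Moreover, $\Delta(\varphi)\le\|\varphi-f\|+W(\varphi)$. The triangle inequality completes the proof. $\square$

We need a standard consequence of symmetrization and chaining (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Let $\mathcal C$ be a class of subsets of a set $Q$, with VC dimension at most $V$, where $V\ge1$. If $M=m\mu_2(Q)$, then

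$$\mathbf E\sup_{A\in\mathcal C}|\nu(A)|^6\le\frac{CV^3\,\mathbf EM^3}{m^6}.\tag{5}$$

We apply it conditionally on the first $N$ observations.

LEMMA 5. *If the sketch $\varphi$ depends only on the first $N$ observations, then $\mathbf EW(\varphi)\le C_\gamma\sqrt{r/N}$.*

PROOF. Split $\int\operatorname{sign}(\varphi-\psi)\,d\nu$ according to the intervals of $\psi$. The sets $\{\psi>\varphi\}$ and $\{\psi<\varphi\}$ are treated alike, so we count only the former.

*Affine intervals.* The sets $\{x:ax+b>\varphi(x)\}$ have VC dimension at most two. A partition into at most $k$ intervals divides $\ell$ given points into $k$ consecutive, possibly empty, groups. By Sauer's lemma, the union of the contributions of the affine intervals has at most

$$\binom{\ell+k-1}{k-1}\left(1+\frac\ell k\right)^{2k}\le e^k\left(1+\frac\ell k\right)^{3k}$$

traces on these points. Its VC dimension is therefore at most $Ck$. Let $Z_0$ be the supremum over $\psi$ of the absolute total contribution of its affine intervals. By (5),

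$$\mathbf EZ_0\le C\sqrt{k/m}\le C_\gamma\sqrt{r/N}.$$

*Listed and free intervals.* A *label* $\alpha$ is either a block with one of its listed bandwidths, or a block marked as free. Let $\pi_\alpha$ be the corresponding price, and put

$$Z_\alpha=\sup\left|\int_I\operatorname{sign}(\varphi-f_{B,h})\,d\nu\right|.$$

The supremum is over intervals $I\subset Q_B$, and for a free label also over $h>0$. No label occurs twice in a sketch, and $Z_\alpha\le\pi_\alpha+Z_\alpha^6/\pi_\alpha^5$. Therefore

$$W(\varphi)\le Z_0+\sum_\alpha\frac{Z_\alpha^6}{\pi_\alpha^5}.\tag{6}$$

If $B$ has size $b$, then $\mu(Q_B)$ is a sum of at most $7b$ uniform spacings. Since $m\le N$, it follows that $\mathbf E(m\mu_2(Q_B))^3\le Cb^3$. Put $\beta=\sqrt b/N$. There are at most $N/b=1/(N\beta^2)$ blocks of size $b$.

For a listed label, the sets concerned are intersections of one fixed set with intervals, so (5) applies with $V=2$. There are at most $8/\gamma$ labels for each block and rank, and

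$$\sum_{t\ge1}\frac{\beta^6}{(\beta t^{1/3}+\rho)^5}\le C\min\left(\beta,\frac{\beta^3}{\rho^2}\right).$$

As $\beta$ runs through a geometric progression, the expected contribution of the listed labels to (6) is at most

$$\frac{C_\gamma}N\sum_b\min\left(\frac1\beta,\frac\beta{\rho^2}\right)\le\frac{C_\gamma}{N\rho}.$$

Next consider a free label. For fixed $x$, the function $h\mapsto f_{B,h}(x)$ is a constant divided by $h$ on each of at most $7b$ intervals. The indicator of $f_{B,h}(x)>\varphi(x)$ is thus constant on each of at most $14b$ intervals. Allowing for the choice of $I$, we obtain at most $14b\ell(\ell+1)^2$ traces on $\ell$ points. Hence (5) applies with $V\le C\log(2b)$. The expected contribution of the free labels is at most

$$C_\gamma\sum_b\frac{b^2\log^3(2b)}{(\gamma b+N\rho)^5}\le\frac{C_\gamma}{N\rho}\sum_b\frac{\log^3(2b)}{b^2}\le\frac{C_\gamma}{N\rho}.$$

Since $1/(N\rho)=\sqrt{r/N}$, the lemma follows. $\square$

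It remains to show that each fixed transformation has an accurate sketch of low price.

LEMMA 6. *Fix $T\in\mathcal T_r$, and put $J=\mathbf E\|f_{N,T}-f\|$. There is a sketch $\varphi$, depending only on $f$, $T$ and the first $N$ observations, such that*

$$\mathbf E\|f_{N,T}-\varphi\|\le C\sqrt\gamma\,J+\sqrt{r/N},\qquad\mathbf E\pi(\varphi)\le C\gamma J+C_\gamma\sqrt{r/N}.$$

PROOF. Let $g$ be the density of $T(X_1)$. Take $g_N$, $p$, $s$, $u$ and $\theta$ from Lemma 1, with sample size $N$. The function $\theta$ is increasing, concave and subadditive. For every fixed set $A$,

$$\mathbf E|\mu_1(A)-\mu(A)|\le2\theta(\mu(A)),\qquad\mathbf E\sqrt{\mu_1(A)/N}\le\theta(\mu(A)).\tag{7}$$

*Construction.* Regard the linear pieces $P$ of $T$ as open intervals. Call $P$ *long* if $T(P)$ has length greater than one. If a long piece has slope $1/h$, its *core* is

$$I_P=\{x:[x-h/2,x+h/2]\subset P\}.$$

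Put $e_P=\int_{T(P)}(|u|+|s''|)$, so that $\sum_Pe_P\le29J$.

If $\mu_1(P)=0$, set $\varphi=0$ on $I_P$, in agreement with $f_{N,T}$. Otherwise, choose a block $B$ as in (3). Then $f_{N,T}=f_{B,h}$ on $I_P$. Define $i$ by $2^i\le h<2^{i+1}$.

- If $i$ is active for $B$, round $h$ down to the nearest listed bandwidth $h'$. Make $I_P$ a listed interval, with $\varphi=f_{B,h'}$.
- If $i$ is not active for $B$, make $I_P$ a free interval, with $\varphi=f_{B,h}$.

Different pieces use disjoint blocks. Outside the cores, set $\varphi=\bar p(T)T'$, where $\bar p$ is the linear interpolant of $p$ on the grid $\gamma\mathbb Z$. The image $Y$ of this remaining region under $T$ lies within distance $1/2$ of the images of the knots. Thus $Y$ has measure at most $r$, and $\varphi$ needs at most $r(1/\gamma+5)\le k$ intervals.

*Error outside the cores.* We have $p=K*s+K*u$, where $\|(K*s)''\|\le24J$ and $K*u$ has total variation at most $10J$. Hence $\|\bar p-p\|\le C\gamma J$. Also,

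$$\mathbf E\int_Y|g_N-p|\le\int_Y\sqrt{p/N}\le\sqrt{r/N}.$$

*Error on the cores.* Only rounding matters here. The number $\lambda=h'/h\in[1-\gamma,1]$ is determined by the slope of the piece. We may therefore bound the error by rounding on every long piece, active or not.

We have $\|K_\lambda-K\|\le2\gamma$. Since $K_\lambda-K$ is even and has integral zero, it is the second derivative of a function supported in $[-1/2,1/2]$ and bounded by $2\gamma$. Consequently,

$$\int_{T(I_P)}|(K_\lambda-K)*g|\le2\gamma e_P.$$

Let $q(y)$ be the mass that $g$ gives to $\{z:(1-\gamma)/2\le|z-y|\le1/2\}$. By (7), the centered part of the rounding error at $y$ has expected absolute value at most $4\gamma\theta(p(y))+2\theta(q(y))$.

For an interval $U$ as in Lemma 1(ii), let $U^+$ be its union with its two neighbors. Then $\int_Uq\le\gamma\int_{U^+}g$. By concavity,

$$\int_U\theta(q)\le\frac12\theta\left(2\gamma\int_{U^+}g\right)\le\sqrt\gamma\,\theta\left(\int_{U^+}g\right).$$

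Summing over $U$ and applying Lemma 1(ii) proves the first assertion.

*Prices.* Divide each long piece $P$ into *cells* $V$ by intersecting it with the dyadic intervals of length $2^{i-8}$. The cells are deterministic. Each image $T(V)$ meets at most two of the intervals $U$, and each $U$ meets at most $C$ such images. By Lemma 1(ii), $\sum_V\theta(\mu(V))\le CJ$. Define

$$\eta_P=\sum_{V\subset P}|\mu_1(V)-\mu(V)|,\qquad\zeta_P=\sum_{V\subset P}\sqrt{\mu_1(V)/N}.$$

By (7),

$$\mathbf E\sum_P(\eta_P+\zeta_P)\le CJ.\tag{8}$$

Suppose first that $i$ is active for $B$. Let $b_V$ be the number of points of $B$ in $V$, and put $S=\sum_V\sqrt{b_V}\le N\zeta_P$. The cells with $\sqrt{b_V}\le b/(2S)$ contain at most half of $B$, and there are at most $2S^2/b$ other cells. The rank therefore satisfies $t\le t_B(i-8)\le2S^2/b$. Since $t^{1/3}\le\gamma\sqrt t+\gamma^{-2}$, the price of $I_P$ is at most

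$$2\gamma\zeta_P+\gamma^{-2}\sqrt b/N+\rho.\tag{9}$$

Suppose next that $i$ is not active, so that $t_B(i-8)=t_B(i)$. Take a smallest family of cells containing at least half of $B$, and let $A$ be its union. These cells lie in distinct dyadic intervals of length $2^i$, since otherwise $t_B(i)<t_B(i-8)$. By (3), $\mu_1(A)\ge\mu_1(P)/8$.

Each chosen cell has an image of length at most $2^{-8}$. Enclose this image in an interval $Y_V$ of length one within the closure of $T(P)$. As $2^i>h/2$, no point belongs to more than five of the $Y_V$. Comparing the nonnegative function $s$ with its chord gives

$$\sup_{Y_V}s\le2\int_{Y_V}s+3\int_{Y_V}|s''|.$$

Sum over the chosen cells and use $g=s+u$ to obtain $\mu(A)\le\mu(P)/16+2e_P$. It follows that

$$\frac{\mu_1(P)}8\le\mu(A)+\eta_P\le\frac{\mu_1(P)}{16}+2\eta_P+2e_P.$$

Thus $b/N\le\mu_1(P)\le32(\eta_P+e_P)$, and the price of $I_P$ is at most

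$$32\gamma(\eta_P+e_P)+\rho.\tag{10}$$

There are at most $r$ blocks in use, and they are disjoint. Hence $\sum_P\sqrt b/N\le\sqrt{r/N}$. Also, $r\rho=\sqrt{r/N}$. Summing (9) and (10) and using (8) proves the second assertion. $\square$

Lemmas 4, 5 and 6 show that, for every $T\in\mathcal T_r$,

$$\mathbf E\|f_{N,\widehat T}-f\|\le(3+C\sqrt\gamma)\,\mathbf E\|f_{N,T}-f\|+C_\gamma\sqrt{r/n}.$$

To pass from $N$ to $n$, let $S_j$ be the partial sums of i.i.d. integrable variables with mean $d$. Jensen's inequality gives $\mathbf E|S_N+md|\le\mathbf E|S_n|$ and $n|d|\le\mathbf E|S_n|$. Hence $\mathbf E|S_N|\le(1+m/n)\mathbf E|S_n|$. Apply this to the variables $K(T(x)-T(X_i))T'(x)-f(x)$ and integrate over $x$:

$$\mathbf E\|f_{N,T}-f\|\le\frac{n+m}{n-m}\,\mathbf E\|f_{n,T}-f\|\le(1+4\gamma)\,\mathbf E\|f_{n,T}-f\|+\frac8n.$$

Choose $\gamma$ small enough in terms of $\delta$, and take the infimum over $T$. This proves Theorem 1. $\square$
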